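# The #DNN-Verification Problem Is Hard on Average: Counting Unsafe Inputs for Wide, Well-Scaled Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The *#DNN-Verification* problem asks how many inputs of a neural network violate a safety property. It is #P-complete, but the known hard networks are built from Boolean formulas and look nothing like typical ones. We prove that it is also #P-hard on average. We consider fully connected ReLU networks of fixed depth, with input dimension and common hidden width between $n$ and $\mathrm{poly}(n)$, inputs on a fixed grid, and weights of $C\log n$ bits for a large constant $C$. Fix $0<a\le1/2$. Unless $\mathsf{P}^{\#\mathsf P}=\mathsf{BPP}$, no polynomial-time algorithm finds the violation rate within $2^{-n^a}$ on even an $n^{-a/20}$ fraction of Gaussian-initialized networks. The same holds when Gaussian noise, at any fixed multiple of the initialization scale, is added to any efficiently computable network with bounded spectral and row $\ell_1$ norms. The proof shows that the count, although a step function of the weights, is close enough to an analytic function to be extrapolated. The method also shows that exactly counting the solutions of the Gaussian symmetric binary perceptron, given to polynomial precision, is #P-hard on average at every positive density below capacity.

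## 1 Introduction

Deep Neural Networks (DNNs) now control systems in which a wrong output can cause harm. Deciding whether some input violates a safety property is NP-complete [Katz et al., 2017], and a positive answer does not say how often the network fails. Marzari et al. [2023] therefore introduced *#DNN-Verification*, the problem of counting the unsafe inputs, and proved it #P-complete. Baluta et al. [2019] had proved #P-hardness for binarized networks.

These proofs concern networks designed to be hard. In their experiments, however, Marzari et al. saw exact counting time out on randomly generated networks. Is this a weakness of the algorithm, or is the typical network hard? Could bounded norms, or a little noise in the weights, make counting tractable?

Earlier work does not answer these questions. Soltanalian [2026] showed that the decision problem stays hard under parameter noise, but there the noise is added to a network that already encodes a formula. The standard route to average-case #P-hardness goes back to Lipton [1991] and Cai et al. [1999]. It has been applied to Gaussian permanents [Aaronson and Arkhipov, 2011], spin glasses [Gamarnik and Kızıldağ, 2021] and quantum circuits [Bouland et al., 2021]. One joins a random instance to a hard one by a curve and interpolates a polynomial along it. The number of unsafe inputs, in contrast, is a step function of the weights.

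Our main observation is that this step function can be extrapolated anyway. Two independent inputs have non-collinear representations in every layer, so the random weights act on the pair like nondegenerate Gaussian noise. The *second moments* of the count along a line of networks are therefore analytic, up to a tiny error. This lets us pass from networks that look random to a distant network that counts the solutions of a formula.

We make the following contributions.

- We give a polynomial-time extrapolation algorithm for random functions with nearly analytic second moments. It works even when most of the data are wrong (Lemma 2).
- We prove that #DNN-Verification is #P-hard on average for every efficiently computable *well-scaled* Gaussian ensemble of wide networks of fixed depth and growing input dimension (Theorem 3). These include random initialization and the noisy versions of every norm-bounded network. The safety property is fixed, and $O(\log n)$ bits per weight suffice.
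- We prove that counting the solutions of the Gaussian symmetric binary perceptron, given to polynomial precision, is #P-hard on average throughout its satisfiable phase (Theorem 9). Vafa and Vaikuntanathan [2025] based the hardness of *finding* a solution on lattice problems, when the variables polynomially outnumber the constraints.

We know of no earlier average-case #P-hardness result for either problem.

## 2 Preliminaries

A network with $L\ge1$ hidden layers has parameters $\theta=(W_\ell,b_\ell)_{\ell\le L+1}$ and layer sizes $n_0=d$, $n_1=\dots=n_L=m$, $n_{L+1}=1$. On input $x$ it computes
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\mathrm{ReLU}(z_\ell),$$
and outputs $z_{L+1}$. We write $|\cdot|$ for the Euclidean norm.

We use the following theorem of Cai et al. [1999]: if a randomized polynomial-time algorithm computes the permanent over a sufficiently large prime field with inverse polynomial success probability, then $\mathsf{P}^{\#\mathsf P}=\mathsf{BPP}$. It therefore suffices to solve every instance of #3SAT, or of counting bipartite perfect matchings, with inverse polynomial probability.

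### 2.1 The #DNN-Verification Problem

Following Marzari et al. [2023], we discretize the input box. We use the property from their scalability experiments.

**Definition 1** (Violation Rate). $VR(\theta)$ is the fraction of inputs $x\in\{0,1/q,\dots,1\}^d$ with $z_{L+1}>0$. The *#DNN-Verification* problem is to compute it.

### 2.2 Random and Perturbed Networks

Fix constants $L,B,C_0\ge1$, $\sigma>0$ and $0<a\le1/2$, with $\sigma^2$ and $a$ rational. For each $n$, let $n\le d,m\le n^{C_0}$ and $1\le q\le n^{a/20}$. Let $p\le\sqrt n$ be the number of fractional bits per parameter, and put $\delta=2^{-p}$.

**Definition 2** (Ensemble). A *center* is a network $\bar\theta$ whose parameters lie in $\delta\mathbb Z\cap[-n,n]$. The random network $\theta$ is obtained by adding to each weight and bias of layer $\ell$ an independent Gaussian of mean zero and variance $\sigma_\ell^2=\sigma^2/n_{\ell-1}$, rounded to $\delta\mathbb Z$. The ensemble is *efficiently computable* if $\bar\theta$, $p$ and $q$ can be computed in time $\mathrm{poly}(n)$.

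The choice $\bar\theta=0$, $\sigma^2=2$ is the initialization of He et al. [2015], with biases drawn like weights. A small $\sigma$ models noise added to a given network.

**Definition 3** (Well-Scaled Ensemble). An ensemble is *well-scaled* if the following hold for large $n$. Probabilities are over $\theta$ and a uniform input $x$.

- **(W1)** The matrices $\bar W_2,\dots,\bar W_{L+1}$ have spectral norm at most $B$.
- **(W2)** Every neuron, including the output, satisfies $\Pr[\,|z_{\ell,j}|>B(u+\log n)\,]\le e^{-u^2}$ for $1\le u\le n^{a/2}$.
- **(W3)** Except with probability $e^{-n^a}$, every hidden layer has at least $m/B$ activations that are at least $1/B$.

In words, the signal neither explodes nor dies out. Norm bounds on the center are enough for this.

**Proposition 1.** *Suppose every row of the center, including its bias, has $\ell_1$ norm at most a constant $B_0$, and $\bar W_2,\dots,\bar W_{L+1}$ have spectral norm at most $B_0$. For every $\sigma>0$ there are constants $B,C$ such that the ensemble is well-scaled whenever $p\ge C\log n$. In particular, this holds for $\bar\theta=0$.*

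*Proof.* Except with probability $e^{-\Omega(n)}$, rounding changes every $z_{\ell,j}$ by at most $\delta n^{O(1)}=o(1)$. We may therefore use unrounded noise.

We show by induction that $|h_\ell|^2=\Theta(n_\ell)$ for $\ell\le L$, except with probability $e^{-\Omega(n)}$. For $\ell=0$ this is Hoeffding's inequality. Given such an $h_{\ell-1}$, the vector $z_\ell$ has independent Gaussian coordinates of variance $\Theta(1)$, and its mean has squared norm $O(m)$. This gives the upper bound. Also, half of the means are $O(1)$, and each such neuron exceeds $1$ with constant probability. Chernoff's bound gives the lower bound and (W3).

Unrolling the recursion bounds $|z_{\ell,j}|$ by $O(1)$ plus a weighted sum of absolute values of neurons' noise terms, with total weight $O(1)$. Restricted to the event above, each term has subgaussian norm $O(1)$. The triangle inequality for that norm gives (W2). ∎

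## 3 Extrapolating a Count

We want the value of a random function $Z$ near $t=1$, given unreliable values near $t=0$. Fix $0<\varepsilon\le1/20$, $0<\gamma\le1$ and integers $\beta,w\ge1$. Put
$$s=2^{-w},\qquad r=\Big\lceil\frac{w+6}{\gamma\varepsilon^2}\Big\rceil,\qquad D=(5\beta+2)r,\qquad N=rD,$$
and assume $Ns\le\varepsilon$. The *samples* are $t_j=js$ for $1\le j\le N$. The *targets* are $1+is$ for $0\le i\le D$.

Algorithm 1 adapts the list decoder of Sudan [1997]. Decoding of noisy real data was studied by Arora and Khot [2003] and Bouland et al. [2021].

> **Algorithm 1:** `Extrapolate`
>
> **Input:** rational numbers $y_1,\dots,y_N$.
>
> 1. Find $Q(t,y)\neq0$, of degree at most $D$ in $t$ and $r$ in $y$, with $Q(t_j,y_j)=0$ for all $j$. Scale it so that its largest coefficient has modulus $1$.
> 2. Choose the target $\tau$ for which $Q(\tau,\cdot)$ has the largest coefficient in modulus.
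> 3. **Return** the real parts of the roots of $Q(\tau,\cdot)$, each within $2^{-\beta}$.

Step 1 is a homogeneous linear system with more unknowns than equations. The running time is polynomial in the input length, and the list has at most $r$ entries.

**Lemma 2.** *Let $Z(t)$ be real random variables indexed by the samples and targets. Suppose an entire function $K$ satisfies $|K(t,t')|\le4^\beta$ for $|t|,|t'|\le1+6\varepsilon$, and*
$$\big|\mathbb E[Z(t)Z(t')]-K(t,t')\big|\le(s/6)^{4N}$$
*at all pairs of these points. Then the following holds with probability at least $1-4N2^{-\beta}/\varepsilon$. Whenever $|y_j-Z(t_j)|\le(s/6)^N$ for at least $\gamma N$ indices, the list contains a number within $2^{1-\beta}$ of $Z(\tau)$.*

*Proof.* **The interpolant is bounded.** List the points as $u_0,\dots,u_{N+D}$, samples first. Let $\Lambda_i$ be the divided difference on $u_0,\dots,u_i$. The polynomial that interpolates $Z$ at all the points is
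$$P(t)=\sum_i(\Lambda_iZ)\prod_{j<i}(t-u_j).$$
The points are $s$-separated, so the coefficients of $\Lambda_i$ have $\ell_1$ norm at most $(2/s)^i$. Let $R=1+6\varepsilon$. For entire $f$,
$$\Lambda_if=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{f(z)\,dz}{\prod_{j\le i}(z-u_j)}.$$
Applying $\Lambda_i$ to both variables of $K$ gives
$$\big(\mathbb E(\Lambda_iZ)^2\big)^{1/2}\le\frac{2^\beta R}{\prod_{j\le i}(R-u_j)}+(s/6)^{2N}(2/s)^i.$$

Let $|t|\le1+3\varepsilon$. Then $|t-u_j|\le3$. The ratio $|t-u_j|/(R-u_j)$ is at most $\frac{1+4\varepsilon}{1+5\varepsilon}\le2^{-\varepsilon}$ for a sample, and at most $1/\varepsilon$ for a target. Since $2^{-\varepsilon N}\varepsilon^{-D}\le1$, the product of these ratios over $j<i$ is at most $1$. Also $R/(R-u_i)\le1/\varepsilon$.

Each of the at most $2N$ terms of $P$ thus has expected maximum at most $2^\beta/\varepsilon+1$ on this disc. By Markov's inequality, with the stated probability,
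$$|P(t)|\le4^\beta\qquad\text{for }|t|\le1+3\varepsilon. \tag{1}$$

**$Q$ nearly vanishes on its graph.** Assume (1) and put $H(t)=Q(t,P(t))$. On the same disc,
$$|H|\le M:=(D+1)(r+1)2^D4^{\beta r}.$$
Take $g=\lceil\gamma N\rceil$ accurate samples. At each of them, the mean value theorem gives
$$|H(t_j)|\le(s/6)^N(D+1)(r+1)\,r\,(2\cdot4^\beta)^r\le(s/6)^NM.$$
The Lagrange interpolant $I$ of $H$ at these samples therefore satisfies $|I(\tau)|\le g(2/s)^g(s/6)^NM\le2^{-g}M$. Hermite's remainder formula reads
$$H(\tau)-I(\tau)=\frac1{2\pi\mathrm i}\oint_{|z|=1+3\varepsilon}\frac{H(z)}{z-\tau}\prod_j\frac{\tau-t_j}{z-t_j}\,dz.$$
Each of the $g$ factors has modulus at most $\frac{1+\varepsilon}{1+2\varepsilon}\le2^{-\varepsilon}$, and $|z-\tau|\ge2\varepsilon$. Using $2(D+1)(r+1)/\varepsilon<2^D$ and $\varepsilon g\ge(w+6)D$, we obtain
$$|H(\tau)|\le\frac{2M}{\varepsilon}\,2^{-\varepsilon g}<2^{2\beta r-(w+4)D}. \tag{2}$$

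**A root is close.** Write $Q=\sum_lQ_l(t)y^l$. Some $Q_l$ has a coefficient of modulus $1$, so it reaches modulus $1$ on the unit circle. Lagrange interpolation at the targets bounds it there by $(6/s)^D$ times its maximum on the targets. Hence $Q(\tau,\cdot)$ has a coefficient of modulus at least $2^{-(w+3)D}$, and $|Q(\tau,y)|\ge2^{-(w+3)D}$ for some $|y|=1$.

Suppose every root $z$ of $Q(\tau,\cdot)$ is farther than $2^{-\beta}$ from $P(\tau)$. By (1),
$$\frac{|y-z|}{|P(\tau)-z|}\le1+(1+4^\beta)2^\beta\le2^{3\beta+2}.$$
Multiplying over the roots gives $|H(\tau)|\ge2^{-(w+3)D-(3\beta+2)r}=2^{2\beta r-(w+4)D}$, contradicting (2). Since $P(\tau)=Z(\tau)$, the lemma follows. ∎

## 4 Hardness of #DNN-Verification on Average

**Theorem 3.** *There is a constant $C=C(L,B,C_0,\sigma,a)$ with the following property. Take any efficiently computable, well-scaled ensemble with $C\log n\le p\le\sqrt n$. Suppose that, for all large $n$, a randomized polynomial-time algorithm outputs $VR(\theta)$ within $2^{-n^a}$ with probability at least $n^{-a/20}$ over $\theta$ and its own coins. Then $\mathsf{P}^{\#\mathsf P}=\mathsf{BPP}$.*

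Throughout the proof, $n$ is large and $k$ is the power of two in $[n^{a/20},2n^{a/20})$. Implied constants, including exponents in $n^{O(1)}$, depend only on $L,B,C_0,\sigma,a$. We choose $C$ last, so $\delta$ is smaller than any such inverse polynomial.

We first replace the rounded noise by the *discrete Gaussian*, which gives $\zeta\in\delta\mathbb Z$ mass proportional to $e^{-\zeta^2/2\sigma_\ell^2}$. Call the noise *bounded* if all its entries lie in $[-n,n]$. Under either law this fails with probability $e^{-\Omega(n)}$. On bounded noise, the two joint mass functions agree within a factor $1+\delta n^{O(1)}$.

The success probability thus changes by a factor $1-o(1)$, and (W2) and (W3) persist up to constant factors in the probabilities. The discrete Gaussian is symmetric and $\sigma_\ell$-subgaussian [Micciancio and Peikert, 2012].

### 4.1 Planting a Formula

Let $F$ be a 3-CNF with $k_0\le k$ variables and at most $k$ clauses. Give the literals the values $x_i$ and $1-x_i$, and set
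$$S(x)=\sum_{i\le k_0}\big(\mathrm{ReLU}(x_i)-\mathrm{ReLU}(2x_i-1)\big)+\sum_{\text{clauses}}\mathrm{ReLU}\Big(1-\sum\text{literals}\Big).$$
The $i$-th term of the first sum is $\min(x_i,1-x_i)$. So $S(x)=0$ if $(x_1,\dots,x_{k_0})$ is a Boolean satisfying assignment, and $S(x)\ge1/q\ge1/k$ at every other grid point. Write $S=\sum_jc_j\,\mathrm{ReLU}(f_j)$, with at most $3k$ affine forms $|f_j|\le2$ and signs $c_j$.

We define a direction $V$ in parameter space by the affine term $v_\ell=v_\ell(h_{\ell-1})$ that it adds to $z_\ell$. Let $\mu_\ell=\bar W_\ell h_{\ell-1}+\bar b_\ell$ be the center's contribution. Let $\nu_\ell$ be the affine form $\mu_{\ell,1}$ with its coefficients rounded to $O(\log n)$ bits. Put $\iota_1=\frac1k\sum_jc_jh_{1,j}$ and $\iota_\ell=h_{\ell,1}$ for $\ell\ge2$. The nonzero coordinates of the $v_\ell$ are
$$v_{1,j}=k^5f_j(x),\qquad v_{\ell,1}=\iota_{\ell-1}-\nu_\ell\quad(2\le\ell\le L),\qquad v_{L+1}=\tfrac12k^3-\iota_L-\nu_{L+1}.$$
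Thus $V$ cancels the center along one chain of neurons and uses that chain to carry $S$ to the output.

There is $A=n^{O(1)}$, $A\ge1$, that bounds all pre-activations of $\theta+tV$ for bounded noise and $|t|\le2$. We keep enough bits in $\nu_\ell$ that $|\nu_\ell-\mu_{\ell,1}|\le1$ whenever $|h_{\ell-1}|_\infty\le A$.

Call $t\in[-2,2]$ *admissible* if $tV$ has entries in $\delta\mathbb Z$. The entries of $V$ have $O(\log n)$ bits. Hence $1$ is admissible, and every $t\in[-2,2]$ is within $\sqrt\delta$ of an admissible value. Below, a superscript $0$ refers to the unshifted network $\theta$ on the same input.

**Lemma 4.** *Let $t$ be admissible and $1\le u\le k^9$. Except with probability $O(k)e^{-u^2}$, the network $\theta+tV$ satisfies $|v_\ell|+|z_\ell-z^0_\ell|=O(k^{5.5}+u)$ in every layer.*

*Proof.* Symmetry of the noise gives $\Pr[|\mu^0_{\ell,1}|>y]\le2\Pr[|z^0_{\ell,1}|>y]$. By (W2), we may thus assume that the $\mu^0_{\ell,1}$, and the unshifted pre-activations of the $O(k)$ neurons used by $V$, are $O(u+\log n)$.

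We may also assume that the noise is bounded and that $W_2,\dots,W_{L+1}$ have spectral norm $O(1)$. The latter fails with probability $e^{-\Omega(m)}$, by (W1) and the standard bound for subgaussian matrices [Vershynin, 2018].

We have $|v_1|=O(k^{5.5})$ and $z_1-z_1^0=tv_1$. For $\ell\ge2$, the map $v_\ell$ is $O(1)$-Lipschitz and has size $O(k^3+u)$ at $h^0_{\ell-1}$. The claim follows by induction from
$$z_\ell-z_\ell^0=W_\ell(h_{\ell-1}-h^0_{\ell-1})+tv_\ell.\qquad∎$$

**Lemma 5.** *There is a constant $C_1$ such that, with probability $1-e^{-\Omega(k^2)}$ over $\theta$, every real $t$ with $|t-1|\le n^{-C_1}$ satisfies*
$$\big|VR(\theta+tV)-\#F/(q+1)^{k_0}\big|\le2^{-k^2}.$$

*Proof.* Take $t=1$, and use (W2) and Lemma 4 with $u=k$. Except with probability $n^{O(1)}e^{-k^2}$ over $(\theta,x)$, all $|z^0_{\ell,j}|$ are $O(k)$ and all hidden layers have $|h_\ell|=O(k\sqrt m)$. Then $\iota_1=k^4S(x)\pm O(k)$.

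Given the preceding layers, the noise term of each neuron on the chain is $O(k)$-subgaussian. It is therefore $O(k^2)$ except with probability $e^{-k^2}$. Since $S\ge0$, the ReLUs on the chain do not increase the error, and
$$z_{L+1}=\tfrac12k^3-k^4S(x)\pm O(k^2).$$
For bounded noise, the output is $n^{O(1)}$-Lipschitz in $t$. The estimate thus holds for all the stated $t$ at once, and it makes the output positive exactly when $S(x)=0$. Markov's inequality over $\theta$ finishes the proof. ∎

### 4.2 Following Two Inputs

Fix admissible $t,t'$ and independent inputs $x,x'$. Run $\theta+tV$ on $x$ and $\theta+t'V$ on $x'$, and mark the second run with primes. The *trace* is $T=(x,x',z_1,z_1',\dots,z_{L+1},z'_{L+1})$. We have
$$\mathbb E\big[VR(\theta+tV)\,VR(\theta+t'V)\big]=\Pr[z_{L+1}>0,\ z'_{L+1}>0]. \tag{3}$$

The values in layer $\ell$ are multiples of $\delta_\ell=\delta^\ell/q$. For that layer, put $g_i=(h_{\ell,i},h'_{\ell,i})$, and put $g_0=(1,1)$ for the bias. Given the trace up to layer $\ell$, the pairs $(z_{\ell+1,j},z'_{\ell+1,j})$ are independent over $j$. Each is distributed as
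$$(\mu_{\ell+1,j}+tv_{\ell+1,j},\ \mu'_{\ell+1,j}+t'v'_{\ell+1,j})+X,\qquad X=\sum_i\zeta_ig_i, \tag{4}$$
with independent discrete Gaussians $\zeta_i$.

Let $\Gamma_{\ell+1}=\sigma_{\ell+1}^2\sum_ig_ig_i^{\mathsf T}$. Write $\varphi_\Gamma$ for the centered Gaussian density with covariance $\Gamma$, and $\|u\|$ for the distance from $u$ to $\mathbb Z$. Call layer $\ell$ *$\lambda$-spread* if all $|g_i|_\infty\le A$ and:

- **(S1)** $\Gamma_{\ell+1}\succeq\lambda^2I$;
- **(S2)** for every $\xi\in\mathbb R^2$ with $\frac1{4A}\le|\xi|_\infty\le\frac1{2\delta_\ell}$, some $i$ has $\|\xi\cdot g_i\|\ge\sqrt\delta$.

The next lemma is in the spirit of Agrawal et al. [2013].

**Lemma 6.** *If layer $\ell$ is $\lambda$-spread for a constant $\lambda>0$, then*
$$\sum_{y\in\delta_{\ell+1}\mathbb Z^2}\big|\Pr[X=y]-\delta_{\ell+1}^2\varphi_{\Gamma_{\ell+1}}(y)\big|\le e^{-\Omega(n)}.$$

*Proof.* Put $\varsigma=\sigma_{\ell+1}/\delta$, so that $\varsigma^2\delta\ge n^2$. Poisson summation gives
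$$\chi(u):=\mathbb E\,e^{2\pi\mathrm iu\zeta/\delta}=\frac{\sum_{j\in\mathbb Z}e^{-2\pi^2\varsigma^2(u-j)^2}}{\sum_{j\in\mathbb Z}e^{-2\pi^2\varsigma^2j^2}}=e^{-2\pi^2\varsigma^2\|u\|^2}\pm e^{-n^2}.$$
By Fourier inversion,
$$\Pr[X=y]=\delta_\ell^2\int_{|\xi|_\infty\le1/(2\delta_\ell)}e^{-2\pi\mathrm i\,\xi\cdot y/\delta}\prod_i\chi(\xi\cdot g_i)\,d\xi.$$

If $|\xi|_\infty\le1/(4A)$, then all $|\xi\cdot g_i|\le1/2$. The product then equals $\exp(-2\pi^2\xi^{\mathsf T}\Gamma_{\ell+1}\xi/\delta^2)$ up to an error $e^{-n}$. On the rest of the domain, the product is at most $e^{-n}$ by (S2). By (S1), the integral of that Gaussian over $|\xi|_\infty>1/(4A)$ is also at most $e^{-n}$.

Hence $\Pr[X=y]=\delta_{\ell+1}^2\varphi_{\Gamma_{\ell+1}}(y)\pm O(e^{-n})$. Both sides have total mass at most $e^{-n}$ outside a square of side $n^{O(1)}$. That square contains $2^{O(\sqrt n)}$ lattice points. ∎

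Let $\Phi=\sum_\ell(|v_\ell|^2+|v'_\ell|^2)$. By Lemma 4, there is a constant $C_2\ge1$ with
$$\Pr[\Phi>y]\le\exp(2k^{11}-y/C_2)\qquad(0\le y\le k^{18}). \tag{5}$$
Call a trace *good* if layers $0,\dots,L$ are $\lambda$-spread, all its entries lie in $[-A,A]$, and $\Phi\le k^{18}$. The good traces form a finite set $\mathcal G$ that does not depend on $t,t'$.

**Lemma 7.** *For some constant $\lambda>0$ and all admissible $t,t'$, we have $\Pr[T\notin\mathcal G]\le e^{-\Omega(k^{18})}$.*

*Proof.* Bounded noise and (5) give the last two conditions. We prove the first by induction on the layer, letting $\lambda\le1$ shrink at each step.

In layer $0$, the entries are independent with variance at least $1/12$, so Hoeffding's inequality gives (S1). Except with probability $2e^{-d/(q+1)^2}$, both $(1/q,0)$ and $(0,1/q)$ occur among the $g_i$. This gives (S2).

Now let $1\le\ell\le L$. Lemma 4 with $u=k^9$ shows that the shift moves $z_\ell$ by $o(\sqrt m)$. By (W3), each run therefore has at least $m/(2B)$ active neurons in this layer, except with probability $e^{-\Omega(k^{18})}$.

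Condition on the trace up to layer $\ell-1$, and suppose that layer is $\lambda$-spread. If $\sum_j\Pr[z_{\ell,j}>0]<m/(4B)$, then having $m/(2B)$ active neurons has conditional probability $e^{-\Omega(m)}$. We may thus assume that this sum is at least $m/(4B)$, and likewise for the second run.

We treat two cases together:

- for (S1), take $|\xi|_\infty=1$ and $\eta=\lambda/(128B)$;
- for (S2), take $\xi$ in the stated range and $\eta=\sqrt\delta$.

By symmetry assume $|\xi_1|\ge|\xi_2|$. Let $R$ be the least positive multiple of $\delta_\ell$ with $R|\xi_1|\ge4\eta$. Either $R=\delta_\ell$ or $R|\xi_1|<8\eta$. In all cases $R|\xi_1|\le1/2$ and $R\le\lambda/(16B)$.

When $z_{\ell,j}>0$, adding $R$ to $z_{\ell,j}$ changes $\xi\cdot g_j$ by $R\xi_1$. So $\|\xi\cdot g_j\|\ge2\eta$ holds before or after this change. By Lemma 6 and (S1) for layer $\ell-1$, the change moves the law of $(z_{\ell,j},z'_{\ell,j})$ by at most $R/\lambda+o(1)$ in total variation. Therefore
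$$2\Pr\big[\|\xi\cdot g_j\|\ge2\eta\big]\ge\Pr[z_{\ell,j}>0]-\tfrac1{16B}-o(1).$$
By Chernoff's bound, at least $m/(32B)$ indices satisfy $\|\xi\cdot g_j\|\ge2\eta$, except with probability $e^{-\Omega(m)}$.

Take a union bound over a net of mesh $\sqrt\delta/(2A)$, which has $2^{O(\sqrt n)}$ points. For bounded noise, the conclusion extends to every $\xi$ with $\eta$ in place of $2\eta$. This gives (S2). Since $|\xi\cdot g_j|\ge\|\xi\cdot g_j\|$, it also gives (S1) with a smaller constant. ∎

### 4.3 The Second Moments Are Analytic

**Lemma 8.** *There are a constant $\omega>0$ and an entire function $K_0$ with two properties.*

1. *For admissible $t,t'$, $K_0(t,t')$ is within $e^{-\Omega(k^{18})}$ of (3).*
2. *$|K_0|\le4^{k^{12}}$ when both arguments lie in $\mathcal R=\{t:|\mathrm{Re}\,t|\le2,\ |\mathrm{Im}\,t|\le\omega\}$.*

*Proof.* The quantities $\mu_\ell,v_\ell,\Gamma_\ell$ are functions of the trace alone. For $T\in\mathcal G$, define
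$$\pi_{t,t'}(T)=(q+1)^{-2d}\prod_{\ell,j}\delta_\ell^2\,\varphi_{\Gamma_\ell}\big(z_{\ell,j}-\mu_{\ell,j}-tv_{\ell,j},\ z'_{\ell,j}-\mu'_{\ell,j}-t'v'_{\ell,j}\big).$$
Let $K_0$ be the sum of $\pi_{t,t'}(T)$ over the good traces with both outputs positive. It is a finite sum of entire functions.

For admissible $t,t'$, we replace the factors one at a time using (4) and Lemma 6. This gives
$$\sum_{T\in\mathcal G}\big|\pi_{t,t'}(T)-\Pr[T]\big|\le e^{-\Omega(n)}. \tag{6}$$
Together with Lemma 7, this proves the first claim.

For real vectors $y,y'$ we have $|\varphi_\Gamma(y+\mathrm iy')|=\varphi_\Gamma(y)\exp(y'^{\mathsf T}\Gamma^{-1}y'/2)$. Take $\omega^2=\lambda^2/C_2$. For $t,t'\in\mathcal R$, (S1) gives
$$|\pi_{t,t'}(T)|\le\pi_{\mathrm{Re}\,t,\mathrm{Re}\,t'}(T)\,e^{\Phi/(2C_2)}.$$
Moving the real parts to the nearest admissible values changes $\log\pi$ by $\sqrt\delta\,n^{O(1)}=o(1)$. By (6), and then by integrating (5),
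$$|K_0|\le2\,\mathbb E\big[e^{\Phi/(2C_2)};\ \Phi\le k^{18}\big]+e^{k^{18}-\Omega(n)}\le2\big(1+e^{2k^{11}}\big)+1.\qquad∎$$

### 4.4 The Reduction

*Proof of Theorem 3.* We first map a disc into $\mathcal R$, following Barvinok [2016]. For $c<1$ close to $1$, the function $\log(1-ct)/\log(1-c)$ fixes $0$ and $1$ and maps the closed unit disc into the interior of $\mathcal R$. Approximate it by a polynomial $\psi$ with dyadic coefficients and the same properties. By continuity, $\psi$ maps $|t|\le1+6\varepsilon$ into $\mathcal R$ for some constant $0<\varepsilon\le1/20$.

Given $F$, choose $n$ polynomial in its size so that $k$ is large enough. Set
$$Z(t)=VR(\theta+\psi(t)V),\qquad\beta=k^{12},\qquad\gamma=\frac1{4k},\qquad w=\lceil C_3\log n\rceil,$$
where $C_3$ is a large constant. Then $N=O(k^{14}w^2)\le n$, and $(s/6)^{4N}=2^{-O(k^{14}w^3)}$ is larger than both $e^{-\Omega(k^{18})}$ and $2^{-n^a}$.

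The values of $\psi$ at samples and targets have $O(w)$ bits, so they are admissible for large $C$. By Lemma 8, the hypotheses of Lemma 2 hold with $K(t,t')=K_0(\psi(t),\psi(t'))$.

The reduction draws $\theta$ and runs the assumed algorithm on each network $\theta+\psi(t_j)V$. Translating a discrete Gaussian by $v\in\delta\mathbb Z$ costs relative entropy $v^2/(2\sigma_\ell^2)$. By Pinsker's inequality, each query is within $Ns\,n^{O(1)}=o(1/k)$ of the law of $\theta$ in total variation.

Each answer is thus accurate with probability at least $2\gamma$. By averaging, at least $\gamma N$ answers are accurate with probability at least $\gamma$. With probability at least $\gamma/2$, the conclusions of Lemmas 2 and 5 hold as well.

Every target satisfies $|\psi(\tau)-1|=O(Ds)\le n^{-C_1}$. The list returned by `Extrapolate` then contains a number within $2^{1-k^2}$ of $\#F/(q+1)^{k_0}$. Choose a random entry, multiply it by $(q+1)^{k_0}\le(k+1)^k$, and round. The result is $\#F$ with probability at least $\gamma/(2r)$, which is inverse polynomial. ∎

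## 5 Hardness of the Binary Perceptron

The symmetric binary perceptron [Aubin et al., 2019] asks for inputs that keep every neuron of a random layer within a safe range. Let $W$ be an $m\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, where now $m=\lfloor\alpha d\rfloor$. Define
$$\mathcal Z(W)=\big|\{x\in\{\pm1\}^d:|Wx|_\infty\le\kappa\}\big|.$$
Let $P_\kappa$ be the probability that a standard Gaussian lies in $[-\kappa,\kappa]$. The capacity is $\alpha_c=-\log2/\log P_\kappa$. Above it, $\mathcal Z=0$ with high probability, so the range of densities below cannot be extended past $\alpha_c$.

**Theorem 9.** *Fix rational $\kappa>0$, $0<\alpha<\alpha_c$ and $\gamma_0>0$. Let $\hat W$ be $W$ rounded to $d$ fractional bits. Suppose that, for all large $d$, a randomized polynomial-time algorithm given $\hat W$ outputs $\mathcal Z(\hat W)$ with probability at least $\gamma_0$. Then $\mathsf{P}^{\#\mathsf P}=\mathsf{BPP}$.*

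Let $P(\rho)$ be the probability that two standard Gaussians of correlation $\rho$ both lie in $[-\kappa,\kappa]$. Let $I(\rho)$ be $\log2$ minus the entropy of a coin with bias $(1+\rho)/2$, so that $\rho^2/2\le I(\rho)\le\rho^2$. We use two published facts, valid for every $\alpha<\alpha_c$.

- **(P1)** $\alpha\log(P(\rho)/P_\kappa^2)\le I(\rho)$ on $[-1,1]$ [Abbe et al., 2021, Lemma 3.4].
- **(P2)** $\log(\mathcal Z/\mathbb E\mathcal Z)=O(\log d)$ in probability [Perkins and Xu, 2021]. The analytic assumption of that paper was verified by Abbe et al.

Applying (P1) at a density between $\alpha$ and $\alpha_c$ gives
$$\alpha\log\frac{P(\rho)}{P_\kappa^2}-I(\rho)\le-\Omega(\rho^2),\qquad\frac{P(\rho)}{P_\kappa^2}\le e^{O(\rho^2)}. \tag{7}$$

*Proof of Theorem 9.* Put $k=\lfloor d^{1/12}\rfloor$ and $d'=d-k$. Split $W=(Y\mid G)$ and $x=(y,u)$, with $y\in\{\pm1\}^k$. Let $\mathcal Z_*$ be a rational within a factor $2$ of $2^dP_\kappa^m$.

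**The line.** Take a bipartite graph with $e<k$ edges and at most $k$ vertices. For each vertex $v$, write the equation
$$\sum_{i\ni v}y_i+(\deg v-2)y_0=0.$$
It says that exactly one edge $i$ at $v$ has $y_i=y_0$. Pad this system with zeros to an $m\times k$ matrix $M$. Then $|My|=O(k)$, and the number $n_M$ of solutions of $My=0$ is $2^{k-e}$ times the number of perfect matchings. Define
$$W_M(t)=\big((1-t)Y+tkM\mid G\big),\qquad Z_M(t)=\mathcal Z(W_M(t))/\mathcal Z_*.$$
We use the parameters $\varepsilon=1/20$, $\gamma=\gamma_0/5$, $\beta=k^5$ and $w=k^2$. Then $N=O(k^9)$ and $(s/6)^{4N}=e^{-o(d)}$. Everything below also applies to $M=0$, for which $n_0=2^k$.

**Second moments.** With high probability all columns of $Y$ have norm $O(1)$. Fix such a $Y$.

Consider a pair $x,x'$ with overlap $\rho=u\cdot u'/d'$. A given row accepts both with probability $f(o)=\Pr[X+o\in[-\kappa,\kappa]^2]$. Here $X$ is a centered Gaussian with variances $d'/d$ and correlation $\rho$, and $o$ is the contribution of the first $k$ columns. The offsets $o$ are affine in $(t,t')$, and $\sum_{\text{rows}}|o|^2=O(k^4)$ for $|t|,|t'|\le2$.

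Rescaling gives $f(0)\le(d/d')P(\rho)$. At most $4^de^{-d'I(\rho)}$ pairs have overlap $\rho$. By (7),
$$\sum_{\text{pairs of overlap }\rho}f(0)^m\le e^{O(k)-\Omega(\rho^2d)}\,\mathcal Z_*^2. \tag{8}$$

A centered Gaussian gives a symmetric convex set at least as much mass as any translate of it [Anderson, 1955]. So $f(o)\le f(0)$ for real $o$, and the pairs with $|\rho|>1/2$ contribute $e^{-\Omega(d)}$ to $\mathbb E[Z_M(t)Z_M(t')]$.

Let $K$ be the contribution of the other pairs. For these, the covariance $\Gamma$ of $X$ is at least $I/3$, and by symmetry
$$f(o)=e^{-o^{\mathsf T}\Gamma^{-1}o/2}\int_{[-\kappa,\kappa]^2}\cosh(o^{\mathsf T}\Gamma^{-1}z)\,\varphi_\Gamma(z)\,dz.$$
This is entire, and $|\cosh z|\le e^{|z|^2/2}$ gives $|f(o)|\le f(0)e^{O(|o|^2)}$. By (8), $|K|\le e^{O(k^4)}\le4^\beta$ for $|t|,|t'|\le2$. Thus Lemma 2 applies.

**The value at the targets.** For a fixed $x$, the rows accept independently, each with probability at most $P_\kappa\sqrt{d/d'}$, and each row value has density at most $1$. Suppose all row values move by at most $\eta\le1/d$. Then $x$ changes status only if all its row values lie in $[-\kappa-\eta,\kappa+\eta]$ and one is within $\eta$ of $\pm\kappa$. The expected number of such $x$ is at most $\eta\,e^{O(k)}\mathcal Z_*$.

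Hence, with high probability, rounding changes each $Z_M(t_j)$ by $e^{-\Omega(d)}$, and $Z_M(\tau)=Z_M(1)\pm e^{-\Omega(k^2)}$ at every target.

Let $\mathcal Z_G$ count the $u$ with $|Gu|_\infty\le\kappa$. At $t=1$, each $y$ with $My=0$ contributes exactly $\mathcal Z_G$. Any other $y$ has a row with offset at least $k$, which accepts with probability $e^{-\Omega(k^2)}$. So, with high probability,
$$Z_M(\tau)=n_M\mathcal Z_G/\mathcal Z_*\pm e^{-\Omega(k^2)}. \tag{9}$$

**The common factor is large.** Let $\Sigma$ be the solution set of the first $\lfloor\alpha d'\rfloor$ rows of $G$ at the smaller threshold $\kappa\sqrt{d'/d}$. This is a standard instance in dimension $d'$. By (P2), $|\Sigma|\ge e^{-k}\,\mathbb E|\Sigma|$ with high probability. By (7) and Markov's inequality, with high probability only an $e^{-\Omega(k^2)}$ fraction of its pairs have $\rho^2>k^2/d$.

Impose the remaining $O(k)$ rows at the same threshold. Given $\Sigma$, the number of survivors has mean $e^{-O(k)}|\Sigma|$. By (7), the ratio of its second moment to its squared mean is at most
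$$e^{O(k^3/d)}+e^{O(k)-\Omega(k^2)}=1+o(1).$$
Thus $\mathcal Z_G\ge e^{-O(k)}\mathcal Z_*$ with high probability.

**The reduction.** Query the algorithm on the rounded matrices $W_M(t_j)$ and $W_0(t_j)$, using the same $G$ and an independent $Y$ for each line. Sampling to polynomially many bits produces these matrices with negligible error.

With probability at least $\gamma_0/2$ over $G$, the algorithm's conditional success probability is at least $\gamma_0/2$. Given $G$, each query is within $o(1)$ of the true distribution in total variation, because $t_j\le2^{-\Omega(k^2)}$. For such $G$, each line independently has $\gamma N$ correct answers with probability at least $\gamma$.

Divide the answers by $\mathcal Z_*$ and run `Extrapolate` on each line. With constant probability, both lists contain the corresponding value (9) up to $2^{1-\beta}$. The ratio of these two entries is $n_M/2^k\pm e^{-\Omega(k^2)}$. Choosing one entry from each list at random therefore gives the number of perfect matchings with probability $\Omega(r^{-2})$. ∎

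## 6 Discussion

The hardness of #DNN-Verification does not depend on specially built networks. For wide networks of fixed depth, it is present at random initialization and around every efficiently computable norm-bounded center, with logarithmic-precision weights.

The results are asymptotic, and the constants are large. The input dimension must grow, so they do not cover low-dimensional benchmarks such as ACAS Xu. They also concern high accuracy. Sampling finds $O(\log n)$ bits of the violation rate in polynomial time, while Theorem 3 shows that $n^a$ bits are hard for every fixed $0<a\le1/2$. We leave open whether average-case hardness persists for binary weights, and how hard it is to approximate a very small violation rate to relative error on random networks.
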